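# Dependency Locality from a Bottleneck on Predictive Information

Claude

*Autonomous unpublished manuscript*

## Abstract

Futrell and Hahn proved that, for a stationary source with local statistical structure, predictive information averaged over all orders of $L$ symbols grows linearly in $L$. We strengthen this to an inequality for each individual order. Every such source has a characteristic lag $d$, and the predictive information of any order is at least a constant times the average distance it puts between symbols that were $d$ apart. If the source has finite excess entropy, as every hidden Markov source does, the two quantities agree up to constant factors. The hypothesis of Futrell and Hahn turns out to be necessary as well as sufficient. We then count efficient orders. For finite excess entropy and $1\ll K\ll L$, exactly $((\gamma+o(1))K/e)^L$ orders have predictive information at most $K$, where $\gamma$ depends only on the source. Efficient orders remain superexponentially rare without stationarity, provided that some division of the symbols carries linear mutual information.

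## Introduction

The words of *the old dog barked at a cat* can be rearranged mildly, by moving *at a cat* to the front, or severely, by shuffling them like cards. The mild change separates few words that predict each other, and the shuffle separates nearly all of them. Linguists usually measure the difference by dependency length, the distance between related words [3]. Futrell and Hahn [1] propose a measure that needs no grammar: predictive information, the mutual information between what has been said and what remains. They suggest that a constraint on this quantity underlies existing notions of locality.

Their formal support is a separation between two extremes. A hidden Markov source in its own order has bounded predictive information, whereas the average over all orders is linear in the length. This leaves three questions open:

1. What does a *given* order cost?
2. Which sources exhibit the separation?
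3. How many orders lie at each level between the two extremes?

Below we answer the second question exactly. For sources of finite excess entropy, we answer the first up to constant factors and the third up to a factor $e^{o(L)}$.

## Results

### Explananda

Let $(X_w)_{w\in\mathbb Z}$ be a stationary process over a finite alphabet, not necessarily ergodic, and let $[L]=\{1,\dots,L\}$. An **order** is a bijection $\pi:[L]\to[L]$, where $\pi(w)$ is the position at which $X_w$ is uttered. Define
$$
f_L(A)=\mathrm I[X_A:X_{[L]\setminus A}],\qquad
E(\pi)=\frac1L\sum_{i=1}^L f_L(\{w:\pi(w)\le i\}).
$$
We call $E(\pi)$ the **predictive information** of the order. We drop the subscript of $f_L$ when it is clear.

The theorem we improve [1, SI Section A.6] assumes
$$
\inf_{\Delta>0}\mathrm I[X_0:X_{\le-\Delta}]<\mathrm I[X_0:X_{<0}], \tag{$\star$}
$$
and concludes that $\mathbb E\,E(\pi)=\Theta(L)$ for uniformly random $\pi$. Its companion [1, SI Section A.2] states that $E(\mathrm{id})=O(1)$ for hidden Markov sources. Throughout, $\mathbb E$ and $\mathbb P$ average over orders and auxiliary randomness, and entropies average over the source.

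### Excess Entropy and Dependency Length

Write $H_n=\mathrm H[X_{[n]}]$, $h_n=H_n-H_{n-1}$ and $h=\lim h_n$. The quantity
$$
E_n=H_n-nh=\sum_{j=1}^n(h_j-h)=\mathrm I[X_{[n]}:X_{\le0}]
$$
is nondecreasing and $o(n)$. Its limit $E_\infty$ is the **excess entropy**, the mutual information between the infinite past and future [2].

For a lag $q\ge1$, let $b_q(A)$ count the pairs $\{w,w+q\}\subseteq[L]$ with exactly one element in $A$. We say that $A$ *separates* these pairs. The **dependency length** of an order at lag $q$ is
$$
D_q(\pi)=\frac1L\sum_{w=1}^{L-q}|\pi(w+q)-\pi(w)|.
$$

The source itself selects the relevant lags. Let $\eta_j=\mathrm H[X_0\mid X_{<-j}]$, which is nondecreasing with $\eta_0=h$. Condition $(\star)$ says that $\eta_j>h$ for some $j$. In that case define
$$
k=\min\{j:\eta_j>h\},\qquad J=\eta_k-h,\qquad d=\max\{q:h^{(q)}=h\},
$$
where $h^{(q)}$ is the entropy rate of $(X_{qw})_{w\in\mathbb Z}$. We will show that the maximum exists and divides $k$. Informally, $d$ is the number of independent streams interleaved in the source.

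### Bounds on Orders

Full statements and proofs are in the Supplemental Information.

**Every order.** Under $(\star)$ there is $c>0$ such that, for all large $L$ and *all* orders,
$$
c\,D_d(\pi)\ \le\ E(\pi)\ \le\ E_{L+d}\,\bigl(d+D_d(\pi)\bigr). \tag{1}
$$
This is our main result (Theorems 1 and 2). It contains both theorems of [1] quoted above. A random order has mean dependency length about $L/3$, which gives the linear lower bound. The identity has $D_d\le d$, which gives the constant upper bound whenever $E_\infty<\infty$.

**The dividing line.** If $(\star)$ fails, every order has $E(\pi)\le E_L=o(L)$. If it holds, a random order has $E(\pi)=\kappa L+O(E_L+\sqrt L)$ in probability, with $\kappa\ge J/3$. The factor $1/3$ is optimal (Theorem 3).

**Counting efficient orders.** Under $(\star)$, for all large $L$ and all $K>0$,
$$
\mathbb P[E(\pi)\le K]\le (CK/L)^L .
$$
When $K/E_L\to\infty$ we determine the $L$-th root of this probability asymptotically. In particular, there is $\gamma\in(0,\infty)$ such that
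$$
\#\{\pi:E(\pi)\le K\}=\Bigl(\frac{(\gamma+o(1))K}{e}\Bigr)^L\qquad\text{for }E_L\ll K\ll L
$$
(Theorem 4).

**Arbitrary sources.** Drop stationarity, and let each symbol have entropy at most $\bar H$. If $M=\max_Af(A)$ is linear in $L$, the fraction of orders with bounded predictive information is at most $L^{-(1-o(1))M/\bar H}$. This exponent is optimal (Theorem 5).

## Discussion

**Linguistics.** Earlier work motivates dependency locality through information locality [4] and through the memory–surprisal tradeoff [5]. Inequality (1) makes the connection a two-sided theorem for stationary sources of finite excess entropy. It requires no Markov, positivity or mixing assumption. Futrell and Hahn also remark that their linear bound holds for most orders. Theorem 4 determines how rare the exceptions are. Our proof starts, as theirs does, from the chain rule and from positions whose recent context lies across the cut. Their argument needs a whole block of context to lie across the cut, and we show that one suitably chosen symbol suffices.

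**Neural complexity.** The mean of $E(\pi)$ is, up to normalization, the neural complexity of Tononi, Sporns and Edelman [6]. Buzzi and Zambotti [7] represented it by independent uniform variables and proved its approximate additivity, and we use both ideas. Petersen and Wilson [8] introduced its growth rate for stationary processes and computed a version for Markov chains. The existence of $\kappa$ belongs to that work. These papers concern averages over cuts, while our main results concern individual cuts and the distribution over orders.

**Statistical physics.** Area laws bound the mutual information across a cut from above by the size of its boundary [9]. The upper bound in Theorem 1 is of this familiar kind. The lower bound is a converse, and we know of no earlier version for general stationary processes.

**Submodular functions.** Minimizing $E(\pi)$ is a submodular linear ordering problem, whose approximability is studied in [10, 11]. General symmetric submodular functions cannot be approximated by graph cuts within a constant factor [12], so the structure of the source is essential to (1). We rely on the convex extension of Lovász [13] and on a sampling inequality of Feige, Mirrokni and Vondrák [14]. The extraction of a large subset in Theorem 5 is in the spirit of Elton's theorem [15].

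**Random permutations.** Large deviations for macroscopic features of permutations are treated in [16]. Our statistic depends on the positions of neighboring symbols, which those features do not record. We use Maurey's martingale method [17] for concentration and Lanford's block method [18] for $K$ proportional to $L$. The passage to $K\ll L$ uses a folding argument.

**Limitations.** The constant $J$ is explicit, but $c$ and $\gamma$ are not given in closed form. When $E_\infty=\infty$, the two sides of (1) differ by an unbounded factor. We treat reorderings of a fixed code, and do not address the choice among all codes for a set of meanings.

## Methods

**Cuts.** The function $f$ is nonnegative, symmetric under complementation and submodular, with $f(\emptyset)=0$. Hence $f(A\cup A')$ and $f(A\cap A')$ are both at most $f(A)+f(A')$. Moving one element across a cut changes $f$ by a difference of two conditional entropies of that element, so by at most $H_1$.

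**Extension to vectors.** For $u\in\mathbb R^L$ let
$$
F_L(u)=\int_{\mathbb R}f_L(\{w:u_w\le t\})\,dt .
$$
This is the Lovász extension of $f$, which is convex because $f$ is submodular [13]. It is positively homogeneous and even, so it is a seminorm. Viewing an order as a vector, we have $F(\pi)=L\,E(\pi)$. Integrating the last property of cuts gives
$$
|F(u)-F(u')|\le H_1\|u-u'\|_1. \tag{2}
$$

**Blocks.** Partition $[L]$ into intervals $W_1<\dots<W_s$, and let $f_{W_j}$ be the cut function of $X_{W_j}$. Then
$$
\Bigl|f_L(A)-\sum_jf_{W_j}(A\cap W_j)\Bigr|\le\sum_jE_{|W_j|}. \tag{3}
$$
To see this, put $\tau(S)=\sum_j\mathrm H[X_{S\cap W_j}]-\mathrm H[X_S]$. By the chain rule, $\tau(S)$ is a sum of mutual informations, each increasing in $S$. The difference in (3) equals $\tau([L])-\tau(A)-\tau([L]\setminus A)$. Its absolute value is therefore at most $\tau([L])=\sum_jE_{|W_j|}-E_L$. By integration, (3) also holds for $F$ on $[0,1]^L$.

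**Folding.** If $z\in\mathbb Z^L$ and $\varphi:\mathbb Z\to\mathbb Z$ satisfies $|\varphi(j+1)-\varphi(j)|\le1$, then
$$
F(\varphi\circ z)\le F(z). \tag{4}
$$
For an integer $t$, call $j$ a *$t$-crossing* if exactly one of $\varphi(j),\varphi(j+1)$ is at most $t$. Split $\{\varphi\le t\}$ into maximal intervals $(j,j']$. Their finite endpoints are $t$-crossings, each used once. The set $\{\varphi\circ z\le t\}$ is the union of the sets $\{z\le j'\}\setminus\{z\le j\}$. Thus $f(\{\varphi\circ z\le t\})$ is at most the sum of $f(\{z\le j\})$ over $t$-crossings $j$. Each $j$ is a $t$-crossing for at most one $t$, so summing over $t$ proves (4).

**Lattice points.** For $t>0$,
$$
\#\{y\in\mathbb Z^N:\|y\|_1\le tN\}\le\psi(t)^N,\qquad \psi(t)=(1+2t)(1+1/t)^t. \tag{5}
$$
Indeed, the count is at most $\theta^{-tN}\bigl(\frac{1+\theta}{1-\theta}\bigr)^N$ for any $\theta\in(0,1)$, and we take $\theta=t/(1+t)$. Note that $\psi(t)\le e(1+2t)$, and that $\psi(t)\to1$ as $t\to0$.

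## Supplemental Information

## A. Formal results

### A.1 Information across an arbitrary cut

We first compare the information across a cut with the number of pairs it separates. In this subsection $B=[L]\setminus A$.

**Theorem 1.** *The following hold for every $A\subseteq[L]$.*

*(a) If $(\star)$ fails, then $f(A)\le E_L$.*

*(b) If $(\star)$ holds, then $f(A)\ge J\,b_k(A)-E_L$.*

*(c) If $(\star)$ holds, then $d$ exists and divides $k$. There are $c>0$ and $L_0$, depending only on the source, such that for $L\ge L_0$,*
$$
c\,b_d(A)\le f(A)\le E_{L+d}\,\bigl(d+b_d(A)\bigr).
$$

*Proof.* **(a)** Put $Z=X_{\le0}$. For $w\ge1$ we have $\mathrm H[X_w\mid Z]=\eta_{w-1}=h$, while $\mathrm H[X_{[L]}\mid Z]=Lh$. So $X_1,\dots,X_L$ are independent given $Z$, and
$$
f(A)\le \mathrm I[X_A:Z]+\mathrm I[X_A:X_B\mid Z]\le E_L .
$$

**(b)** We claim that deleting the single symbol $X_{-k}$ from the past costs exactly $J$:
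$$
\mathrm H[X_0\mid (X_v)_{v<0,\ v\ne-k}]=h+J. \tag{6}
$$
Put $Z=X_{<-k}$ and $Y=(X_{-k+1},\dots,X_{-1})$. By minimality of $k$,
$$
\mathrm H[Y\mid Z]\le\sum_{j=1}^{k-1}\eta_j=(k-1)h,\qquad
\mathrm H[X_{-k},X_0\mid Z]=\eta_0+\eta_{k-1}=2h .
$$
Also $\mathrm H[X_{-k},Y,X_0\mid Z]=(k+1)h$. Hence $\mathrm I[(X_{-k},X_0):Y\mid Z]=0$. It follows that $\mathrm H[X_0\mid Y,Z]=\mathrm H[X_0\mid Z]=\eta_k$, which is (6).

Let $P_w$ be the set of indices in $[w-1]$ on the same side of the cut as $w$. Applying the chain rule to $X_A$, $X_B$ and $X_{[L]}$ gives
$$
f(A)=\sum_{w=1}^L\bigl(\mathrm H[X_w\mid X_{P_w}]-h_w\bigr). \tag{7}
$$
Each conditional entropy is at least $h$. By (6), it is at least $h+J$ when $A$ separates $\{w-k,w\}$. Since $\sum_w(h_w-h)=E_L$, this proves (b).

Every summand in (7) is also nonnegative. Choosing $n_0\ge1$ with $h_w-h\le J/2$ for $w>n_0$, and discarding the first $n_0$ summands, we obtain
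$$
b_k(A)\le 2f(A)/J+n_0. \tag{8}
$$

**(c)** *Step 1: Finding the lag.* For $S\subseteq\mathbb Z/k\mathbb Z$, let $A_S=\{w\in[L]:w\bmod k\in S\}$ and
$$
g(S)=\lim_{L\to\infty}f_L(A_S)/L .
$$
The limit exists because it is a combination of entropy rates of stationary block processes.

The sets with $g(S)=0$ are closed under complement, union and translation. They therefore form a Boolean algebra whose atoms are permuted by translations. If $a$ lies in the atom $G$ containing $0$, then $G+a$ is an atom meeting $G$, so $G+a=G$. Thus $G$ is a subgroup. For now, *define* $d$ to be the divisor of $k$ with $G=d\mathbb Z/k\mathbb Z$. Then $g(S)=0$ if and only if $S+d=S$.

Let $R_1,\dots,R_d$ be the residue classes modulo $d$ in $[L]$. Then
$$
0\le\sum_j\mathrm H[X_{R_j}]-H_L=\sum_j\mathrm I[X_{R_j}:X_{R_1\cup\dots\cup R_{j-1}}]\le\sum_jf(R_j)=o(L).
$$
Dividing by $L$ gives $h^{(d)}=h$.

*Step 2: The upper bound.* Write $H^{(d)}_n=\mathrm H[X_d,X_{2d},\dots,X_{nd}]$. The sequence
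$$
H_{nd}-H_n^{(d)}=\mathrm H[X_{[nd]}\mid X_d,\dots,X_{nd}]
$$
is subadditive in $n$, with growth rate $(d-1)h$. It is therefore at least $n(d-1)h$, which means that $H_n^{(d)}\le nh+E_{nd}$.

Split $A$ and $B$ into *runs*, that is, maximal arithmetic progressions of difference $d$. For $L\ge d$ there are $d+b_d(A)$ runs in total, and a run with $n$ elements has $nd\le L+d$. Subadditivity of entropy gives
$$
\mathrm H[X_A]+\mathrm H[X_B]\le Lh+(d+b_d(A))E_{L+d}.
$$
Subtract $H_L\ge Lh$.

*Step 3: The lower bound, up to an additive constant.* Since $E_n=o(n)$, we can fix $n>k$ such that $f_n(A_S)\ge E_n+1$ for every $S$ with $S+d\ne S$. Let $L\ge n$. A *window* is an interval of $n$ integers in $[L]$. Call a window *irregular* if it contains a separated pair of lag $k$. Call it *skew* if it is not irregular but contains a separated pair of lag $d$. There are at most $n\,b_k(A)$ irregular windows.

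To count skew windows, take any partition of $[L]$ into intervals $W_1<\dots<W_s$, and put $Z_j=X_{W_1\cup\dots\cup W_{j-1}}$. The chain rule and monotonicity under conditioning give $\mathrm H[X_A]\ge\sum_j\mathrm H[X_{A\cap W_j}\mid Z_j]$. The same holds for $B$, and it holds with equality for $[L]$. Hence
$$
f(A)\ge\sum_j\mathrm I[X_{A\cap W_j}:X_{B\cap W_j}\mid Z_j]. \tag{9}
$$
If $W_j$ is a skew window, then $A\cap W_j$ is a translate of some $A_S\subseteq[n]$ with $S+d\ne S$. The general inequality $\mathrm I[P:Q\mid Z]\ge \mathrm I[P:Q]-\mathrm I[P:Z]$ shows that its term in (9) is at least
$$
f_n(A_S)-\mathrm I[X_{W_j}:Z_j]\ge(E_n+1)-E_n=1 .
$$
Windows whose left endpoints agree modulo $n$ all belong to one such partition. So there are at most $n f(A)$ skew windows.

Every separated pair of lag $d$ lies in an irregular or skew window, and a window contains at most $n$ such pairs. Together with (8), this gives constants $C_0,C_1>0$ such that
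$$
b_d(A)\le n^2\bigl(f(A)+b_k(A)\bigr)\le C_1f(A)+C_0 .
$$

*Step 4: Removing the constant.* If $b_d(A)>2C_0$, Step 3 gives $f(A)\ge b_d(A)/(2C_1)$. If $b_d(A)=0$, there is nothing to prove.

Otherwise some residue class modulo $d$ consists of at least $2$ and at most $2C_0+1$ runs. Its longest run has $m\ge\lfloor L/d\rfloor/(2C_0+1)$ elements. That run is adjacent, within the class, to an element on the other side of the cut. Whichever end this element is at, stationarity gives
$$
f(A)\ge H_1+H^{(d)}_m-H^{(d)}_{m+1}.
$$
As $m\to\infty$, the right side tends to $H_1-h^{(d)}=H_1-h\ge J$. So $f(A)\ge J/2$ once $L$ is large, uniformly in such $A$. The lower bound follows with $c=\min\{1/(2C_1),\,J/(4C_0)\}$.

*Step 5: Maximality of $d$.* Suppose $h^{(q)}=h$, and let $A=q\mathbb Z\cap[L]$. Subadditivity over residue classes modulo $q$ gives $f(A)\le Lh^{(q)}+o(L)-H_L=o(L)$. By Step 4, $b_d(A)=o(L)$, which forces $q\mid d$. So $d$ is the largest $q$ with $h^{(q)}=h$. ∎

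**Remark.** Let $X_w=(Y_w,Y_{w+1})$ for independent fair bits $Y_w$, essentially as in [7, Example 2.14]. Then $k=d=1$, $J=E_\infty=1$ bit, and $f(A)=b_1(A)$ bits. So the coefficient $J$ in (b) cannot be increased in general.

### A.2 Predictive information of every order

Averaging over the cuts of an order turns separated pairs into distances.

**Theorem 2.** *Under $(\star)$, inequality (1) holds for all $L\ge L_0$ and all $\pi$, and $E(\pi)\ge JD_k(\pi)-E_L$. Moreover, for any stationary source and any $q\ge1$, the following are equivalent:*

*(i) $E(\pi)=\Theta(D_q(\pi))$ as $L\to\infty$, uniformly over all orders;*

*(ii) $(\star)$ holds, $E_\infty<\infty$, and $q=d$.*

*Proof.* The pair $\{w,w+q\}$ is separated by exactly $|\pi(w+q)-\pi(w)|$ of the sets $\{\pi\le i\}$. So the inequalities follow by averaging Theorem 1 over $i$. Since $D_d(\pi)\ge(L-d)/L$, they also show that (ii) implies (i).

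Assume (i). Two entries of a random order are at mean distance $(L+1)/3$, so
$$
\mathbb E\,D_q(\pi)=\frac{(L-q)(L+1)}{3L}. \tag{10}
$$
By Theorem 1(a), $(\star)$ must hold.

Next, $D_q(\mathrm{id})\le q$, so $E(\mathrm{id})$ is bounded. Each cut in the middle third of the identity order carries at least $\mathrm I[X_{[m]}:X_{[2m]\setminus[m]}]$, where $m=\lfloor L/3\rfloor$. This tends to $E_\infty$, so $E_\infty<\infty$.

We now have $D_q=\Theta(D_d)$ uniformly. Consider the order that lists the residue classes modulo $q$ one after another, each in increasing order. It has $D_q\le1$, and $D_{q'}=\Omega(L)$ whenever $q\nmid q'$. Hence $q\mid d$. Exchanging the roles of $q$ and $d$ gives $d\mid q$. ∎

**Remark.** A hidden Markov source with $N$ states has $E_\infty\le\log N$. So either every order has predictive information at most $\log N$, or predictive information equals dependency length at lag $d$ up to constant factors.

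### A.3 Predictive information of a typical order

Here we locate the bulk of the distribution. Let $S_t$ be a random set containing each negative integer independently with probability $t$, and put
$$
\kappa=2\int_0^1t\;\mathbb E\,\mathrm H[X_0\mid X_{S_t}]\,dt-h .
$$

**Theorem 3.** *For every stationary source with $H_1>0$ and every $t>0$,*
$$
|\mathbb E\,E(\pi)-\kappa(L+1)|\le2E_L,\qquad
\mathbb P\bigl[|E(\pi)-\mathbb E\,E(\pi)|\ge t\bigr]\le2\exp\Bigl(-\frac{t^2}{2H_1^2L}\Bigr).
$$
*If $(\star)$ holds then $\kappa\ge J/3$. Otherwise $\kappa=0$.*

*Proof.* Let $U$ be uniform on $[0,1]^L$, and let $a_L=\mathbb EF_L(U)$. The ranks of $U$ form a uniform order. They are independent of the gaps between consecutive order statistics, each of which has mean $1/(L+1)$. Hence
$$
a_L=\frac{L}{L+1}\,\mathbb E\,E(\pi). \tag{11}
$$
For $A=\{U\le t\}$, the chain rule gives
$$
\mathbb E\,\mathrm H[X_A]=t\sum_{w=1}^L\mathbb E\,\mathrm H[X_w\mid X_{A\cap[w-1]}].
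$$
As $w\to\infty$, the summands decrease to $\mathbb E\,\mathrm H[X_0\mid X_{S_t}]$. The complement of $A$ is treated in the same way with $1-t$. By dominated convergence, $a_L/L\to\kappa$.

By (3), $|a_{mL}-ma_L|\le mE_L$. Dividing by $m$ and letting $m\to\infty$ gives $|a_L-\kappa L|\le E_L$. With (11), this proves the first claim.

For the second claim, reveal $\pi(1),\pi(2),\dots$ in turn. The completions of two possible next values are matched by exchanging two entries of $\pi$. By (2), such an exchange changes $E(\pi)$ by at most $2H_1$. So each martingale increment lies conditionally in an interval of length $2H_1$, and the Azuma–Hoeffding inequality applies.

The statements about $\kappa$ follow from Theorem 2, equation (10) and Theorem 1(a). ∎

**Remark.** The overlapping pairs of Section A.1 have $E(\pi)=D_1(\pi)$ bits, so they attain $\kappa=J/3$.

### A.4 The number of efficient orders

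We now describe the lower tail, from slowly growing predictive information up to its typical value.

**Theorem 4.** *Assume $(\star)$.*

*(a) There is $C$ such that $\mathbb P[E(\pi)\le K]\le(CK/L)^L$ for all large $L$ and all $K>0$.*

*(b) There is a continuous nondecreasing function $p:(0,\infty)\to(0,1]$ such that, whenever $L\to\infty$ and $K/E_L\to\infty$,*
$$
\mathbb P[E(\pi)\le K]^{1/L}=(1+o(1))\,p(K/L).
$$
*We have $p(x)<1$ exactly when $x<\kappa$. The limit $\gamma=\lim_{x\to0}p(x)/x$ exists and lies in $(0,\infty)$.*

*Proof.* **(a)** An order is determined by its first $d$ entries and its differences at lag $d$. By (1) and (5), at most $L^d\psi(K/c)^L$ orders have $E(\pi)\le K$. For $L\ge2d$ we have $D_d\ge1/2$, so there are no such orders unless $K\ge c/2$. In that case $\psi(K/c)\le4eK/c$. Using $L^d\le2^L$ and $L!\ge(L/e)^L$ gives (a) with $C=8e^2/c$.

**(b)** Put $P_L(x)=\mathbb P[E(\pi)\le xL]$. Let $p_-(x)$ and $p_+(x)$ be the lower and upper limits of $P_L(x)^{1/L}$. Both are nondecreasing. By Theorem 3, $p_-(x)=1$ for $x>\kappa$, and $p_+(x)<1$ for $x<\kappa$.

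*Step 1: Concatenating blocks.* Split $[L]$ into $s\le L$ intervals with lengths $n_j\in\{\lfloor L/s\rfloor,\lceil L/s\rceil\}$. Utter the intervals one after another, using inside the $j$-th an order of predictive information at most $xn_j$.

Each cut of the resulting order divides at most one interval. Apply (3) to that interval and to the parts before and after it. The cut then carries at most $3E_L$ more than the corresponding cut inside the interval. Since $\prod_jn_j!\ge L!/s^L$, we obtain
$$
\mathbb P\bigl[E(\pi)\le x(L/s+1)+3E_L\bigr]\ge s^{-L}\prod_jP_{n_j}(x). \tag{12}
$$
For fixed $s$, this shows that $p_-(y)\ge p_-(x)/s$ whenever $y>x/s$. In particular $p_-$ is positive everywhere.

*Step 2: Interleaving blocks.* Fix $x_1,x_2,\varepsilon>0$, and put $\bar x=(x_1+x_2)/2$. Call a vector in $[0,1]^n$ *regular* if its empirical distribution function is uniformly within $\varepsilon$ of the identity. For a uniform vector, regularity is independent of the ranks, and has probability at least $1/2$ when $n$ is large. A regular vector $u$ with rank order $\sigma$ satisfies $\|u-\sigma/n\|_\infty\le\varepsilon$. So by (2), $F_n(u)\le E(\sigma)+H_1\varepsilon n$.

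Fix such an $n$. Split a uniform $U\in[0,1]^L$ into $2s$ blocks of length $n$ and a remainder shorter than $2n$. Consider the event that every block is regular, the first $s$ rank orders have predictive information at most $x_1n$, and the other $s$ have at most $x_2n$. Its probability is at least $(P_n(x_1)P_n(x_2)/4)^s$.

On this event, the empirical distribution function of $U$ is within $\varepsilon+2n/L$ of the identity. By (2) and (3), the rank order $\pi$ of $U$ satisfies
$$
E(\pi)=F_L(\pi/L)\le F_L(U)+H_1(\varepsilon L+2n)\le(\bar x+2H_1\varepsilon+E_n/n)L+O(n).
$$
Thus for every $\delta>0$ and all sufficiently large $n$,
$$
p_-(\bar x+\delta)\ge\bigl(P_n(x_1)P_n(x_2)/4\bigr)^{1/(2n)} .
$$
Letting $n\to\infty$, along a suitable subsequence when $x_1=x_2=x$, gives
$$
p_-(x+\delta)\ge p_+(x),\qquad p_-(\bar x+\delta)\ge\sqrt{p_-(x_1)p_-(x_2)} .
$$
Define $p(x)=\inf_{y>x}p_-(y)$. Then $\log p$ is finite, monotone and midpoint concave on $(0,\infty)$, and hence continuous. Since $p(x-\delta)\le p_-(x)\le p_+(x)\le p(x)$, we conclude that $P_L(x)^{1/L}\to p(x)$. It also follows that $p(x)<1$ exactly when $x<\kappa$.

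*Step 3: The slope at zero.* By Step 1 and continuity, $p(x/s)\ge p(x)/s$. Taking $s=\lceil x/y\rceil$ gives $\liminf_{y\to0}p(y)/y\ge p(x)/x$. Therefore
$$
\gamma=\lim_{y\to0}\frac{p(y)}y=\sup_{x>0}\frac{p(x)}x, \tag{13}
$$
and $0<\gamma\le C$ by (a).

It suffices to prove (b) along sequences for which $K/L$ converges in $[0,\infty]$. Positive and infinite limits are covered by Step 2 and monotonicity. From now on assume $K/L\to0$. Note that $K\to\infty$, because $E_L\ge H_1-h\ge J$.

*Step 4: The lower bound for $K\ll L$.* Fix $x,\varepsilon>0$, and use (12) with $s=\lceil(1+\varepsilon)xL/K\rceil$. Both $s$ and the block lengths tend to infinity. Since $K/E_L\to\infty$, eventually $x(L/s+1)+3E_L\le K$. Hence
$$
\mathbb P[E(\pi)\le K]^{1/L}\ge(1-o(1))\,\frac{p(x)}{(1+\varepsilon)x}\cdot\frac KL .
$$
By (13), the coefficient of $K/L$ can be made arbitrarily close to $\gamma$.

*Step 5: The upper bound for $K\ll L$.* The idea is to coarsen an efficient order and fold it into a bounded number of levels. The folded objects can then be counted using $p$.

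Fix $\varepsilon>0$ and an integer $r\ge2$. Put $m=\lceil\varepsilon K\rceil$ and $T=1/\varepsilon+H_1$. Then $m\to\infty$ and $m/L\to0$. Given $\pi$ with $E(\pi)\le K$, set $z_w=\lceil\pi(w)/m\rceil$. By (2),
$$
F(z)\le KL/m+H_1L\le TL .
$$
Each level of $z$ has at most $m$ elements, and $(j!)^{1/j}$ increases with $j$. So each $z$ comes from at most $(m!)^{L/m}=(m/e)^Le^{o(L)}$ orders.

For $a\in\{0,\dots,r-1\}$, write $z_w+a=rv_w+t_w$ with $0\le t_w<r$, and define
$$
y_w=\begin{cases}t_w+1&\text{if }v_w\text{ is even},\\ r-t_w&\text{if }v_w\text{ is odd}.\end{cases}
$$
The map $z_w\mapsto y_w$ changes by at most $1$ between consecutive integers. So (4) gives $F(y)\le TL$. The triple $(a,v,y)$ determines $z$, and we count its parts separately.

*Counting $(a,v)$.* Integrating Theorem 1(c) over the level sets of $z$ gives $\sum_w|z_{w+d}-z_w|\le TL/c$. The average of $|v_{w+d}-v_w|$ over $a$ is $|z_{w+d}-z_w|/r$. We may therefore choose $a$ so that
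$$
\sum_w|v_{w+d}-v_w|\le TL/(cr).
$$
Since $0\le v_w\le L$, (5) leaves at most $r(L+1)^d\psi(T/(cr))^L$ possibilities for $(a,v)$.

*Counting $y$.* The folding map takes each value in $[r]$ exactly twice on any $2r$ consecutive integers. Hence the number $N_b$ of indices with $y_w=b$ satisfies $|N_b-L/r|\le2m$.

Consider the orders $\sigma$ that list the indices with $y_w=1$ first, then those with $y_w=2$, and so on. There are $\prod_bN_b!\ge L!/r^L$ of them. For large $L$, each satisfies
$$
\|\sigma-(L/r)y\|_\infty\le L/r+2rm\le2L/r .
$$
By (2), each therefore has $E(\sigma)\le xL$, where $x=(T+2H_1)/r$ does not depend on $L$.

The order $\sigma$ and the counts $N_1,\dots,N_r$ determine $y$. So, using Step 2 and (13), the number of possible $y$ is at most
$$
\frac{(L+1)^r\,L!\,P_L(x)}{L!/r^L}=(r\,p(x))^Le^{o(L)}\le\bigl(\gamma(T+2H_1)\bigr)^Le^{o(L)} .
$$

Multiplying the three counts, and using $m\sim\varepsilon K$, gives
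$$
\#\{\pi:E(\pi)\le K\}^{1/L}\le(1+o(1))\,\frac{\gamma K}{e}\,(1+3\varepsilon H_1)\,\psi\Bigl(\frac T{cr}\Bigr).
$$
Let $r\to\infty$ and then $\varepsilon\to0$. Since $(L!)^{1/L}\sim L/e$, this matches Step 4. Thus $\mathbb P[E(\pi)\le K]^{1/L}\sim\gamma K/L\sim p(K/L)$. ∎

**Remark.** For a hidden Markov source satisfying $(\star)$, part (b) covers every $K\to\infty$. It therefore spans the whole gap between the two theorems of [1].

### A.5 Sources without stationarity

Finally, let $X_1,\dots,X_L$ be any discrete random variables with entropies at most $\bar H$, and put $M=\max_Af(A)$. Part (a) below is a direct consequence of [14], which we include for comparison with part (b).

**Theorem 5.** *(a) $M/3\le\mathbb E\,E(\pi)\le M$.*

*(b) For $\varepsilon>0$ and $0<\theta<1$ there is $C=C(\varepsilon,\theta,\bar H)$ such that, if $M\ge\varepsilon L$ and $K\ge1$, then*
$$
\mathbb P[E(\pi)\le K]\le(CK/L)^{(1-\theta)M/\bar H}.
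$$

*Proof.* **(a)** The sampling inequality of [14] implies the following. If $f$ is submodular and $R$ contains each element independently with probability $t$, then for every $A\subseteq[L]$,
$$
\mathbb Ef(R)\ge(1-t)^2f(\emptyset)+t(1-t)\bigl(f(A)+f([L]\setminus A)\bigr)+t^2f([L]).
$$
For a maximizing $A$, the right side is $2t(1-t)M$. Integrate over $t$ and use (11), which did not require stationarity. The upper bound is immediate.

**(b)** Put $\lambda=\theta M/L$, and choose $S$ to maximize $f(S)-\lambda|S|$. Then
$$
\bar H|S|\ge f(S)\ge M-\lambda L=(1-\theta)M .
$$
For every $R\subseteq S$, subadditivity and maximality give
$$
f(R)\ge f(S)-f(S\setminus R)\ge\lambda|R| .
$$
Shrink $S$ to exactly $s=\lceil(1-\theta)M/\bar H\rceil$ elements, which preserves the bound $f(R)\ge\lambda|R|$. If $u$ is supported on $S$, then $\{u\le t\}\subseteq S$ for $t<0$ and $\{u>t\}\subseteq S$ for $t\ge0$. Hence $F(u)\ge\lambda\|u\|_1$.

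Condition on the entries of $\pi$ outside $S$, leaving $s!$ equally likely completions. Suppose two completions $\pi,\pi'$ both have predictive information at most $K$. Because $F$ is a seminorm,
$$
\lambda\|\pi-\pi'\|_1\le F(\pi-\pi')\le2KL .
$$
By (5), there are at most $\psi(t)^s$ such completions, where
$$
t=\frac{2KL}{\lambda s}\le\frac{2K\bar H}{\theta(1-\theta)\varepsilon^2}.
$$
The conditional probability is therefore at most $(e^2(1+2t)/s)^s\le(CK/L)^s$. This proves the claim when $CK/L\le1$, and otherwise the claim is trivial. ∎

**Remark.** Take $L/2$ independent fair bits, each written twice, so that $M=L/2$ and $\bar H=1$ in bits. The orders keeping all pairs adjacent have $E(\pi)=1/2$. They form a fraction $1/(L-1)!!\ge L^{-L/2}$ of all orders. So the exponent $M/\bar H$ cannot be exceeded.

**Remark.** For a stationary source, $M\ge\mathrm I[X_{[m]}:X_{[2m]\setminus[m]}]$ with $m=\lfloor L/2\rfloor$, and the right side tends to $E_\infty$. Combining part (a) with Theorems 1(a) and 3, the mean predictive information of a random order is bounded exactly when $(\star)$ fails and $E_\infty<\infty$.
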